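# The exact duality gap of makespan minimization on a large even number of unrelated parallel machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Lagrangian bound for $R||C_{\max}$ that results from relaxing the assignment constraints and repeatedly raising the lower bound on the makespan. This bound equals that of the configuration LP. Åblad, Strömberg, and Spensieri proved that it is exact for two machines. For $m\ge 10^9$ machines, we prove that the optimal makespan is at most $2-2/m$ times the bound. This factor is attained for every even $m$, so it is the exact worst-case ratio for all even $m\ge10^9$. For odd $m\ge10^9$, the ratio lies between $2-2/(m-1)$ and $2-2/m$.

**Keywords** unrelated parallel machines, makespan, Lagrangian relaxation, configuration LP, duality gap.

## 1 Introduction

In the *unrelated parallel machine problem* $R||C_{\max}$, each of $n$ tasks is to be placed on one of $m$ machines. Task $j$ takes time $p_{ij}$ on machine $i$, and the largest machine load is to be minimized. Exact methods rely on lower bounds, and a strong one is obtained by Lagrangian relaxation of the requirement that every task be placed once [1, 8].

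Åblad et al. [1, Theorem 4] showed that this relaxation has no duality gap for $m=2$, and they gave an instance with a gap for $m=3$. This raises the question of how large the gap can be for a given number of machines.

Our main contribution is the upper bound $2-2/m$ on the ratio between the optimum and the dual bound. It holds for arbitrary processing times whenever $m\ge10^9$, and it is tight when $m$ is also even. For $m=2$, the same formula gives the value $1$ established in [1]. We have not optimized the threshold $10^9$, and we obtain no new upper bound for $3\le m<10^9$.

Section 2 reviews earlier results, and Section 3 states the theorem and gives the tight instances. The proof of the upper bound (i) isolates a set of tasks that lacks one position, in Section 4, (ii) studies a random half-integral assignment of the other tasks, in Section 5, and (iii) counts the machines needed to prevent a repair, in Section 6. Section 7 concludes.

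## 2 Related work

In 1990, Lenstra et al. [7] rounded an assignment LP within a factor of $2$. In 1993, Shmoys and Tardos [11] obtained this factor by matching tasks to *slots*, a device that we use throughout. The Lagrangian relaxation considered here was proposed in 1997 by Martello et al. [8]. In 2005, Shchepin and Vakhania [10] improved the rounding factor to $2-1/m$, which is optimal for the assignment LP. Their bound carries over to the stronger *configuration LP*, cf. Bansal and Sviridenko [2], and it is the best published bound known to us for general instances with many machines.

In 2014, Verschae and Wiese [13] showed that the gap of the configuration LP tends to $2$ as $m$ grows. Our tight instances consist of copies of the two-machine gadget at the leaves of their construction, joined by one common task. In 2021, Åblad et al. [1] settled the case $m=2$ by exchanging doubly assigned tasks for unassigned ones.

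Smaller gaps are known when each task has the same processing time on all its eligible machines. For this case, Svensson [12] proved the bound $33/17$, and Jansen and Rohwedder [6] improved it to $11/6$. Jansen et al. [5] gave a four-machine instance with gap $3/2$. In 2026, Shavit [9] determined the smallest instances with that gap in two-weight graph balancing.

## 3 The Lagrangian relaxation and its duality gap

Let $\mathcal I$ be the set of machines, $\mathcal J$ the set of tasks, $p_{ij}\in\mathbb Z_+$, and $z^*$ the optimal makespan. Given bounds $\underline z\le z^*\le\overline z$, the Lagrangian dual value is
$$h^*:=\max_{\boldsymbol u\in\mathbb R^n}\ \min\Big\{z+\sum_{j}u_j\Big(1-\sum_i x_{ij}\Big)\ \Big|\ \boldsymbol x\in\{0,1\}^{mn},\ \underline z\le z\le\overline z,\ \sum_jp_{ij}x_{ij}\le z,\ i\in\mathcal I\Big\}.$$

A *configuration* of machine $i$ is a set $Q\subseteq\mathcal J$ with $\sum_{j\in Q}p_{ij}\le z$. The configuration LP asks for weights $w_{iQ}\ge0$ such that
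$$\sum_Qw_{iQ}=1,\quad i\in\mathcal I,\qquad\qquad\sum_i\sum_{Q\ni j}w_{iQ}=1,\quad j\in\mathcal J.\tag{1}$$
Let $z_{\rm L}$ be the least $z$ for which (1) is feasible. By the Dantzig–Wolfe reformulation [1, Eq. (13)], we have $h^*\ge\underline z$, with equality if and only if (1) is feasible for $z=\underline z$. Started from $\underline z\le z_{\rm L}$, the update $\underline z:=\lceil h^*\rceil$ of [1] stops at $z_{\rm L}$.

Let $\Gamma_m$ be the supremum of $z^*/z_{\rm L}$ over all instances with $m$ machines and $z_{\rm L}>0$. It is non-decreasing in $m$, since a machine with prohibitive processing times can be added.

▶ **Theorem 1.** *Let $m\ge10^9$. If $h^*\le\underline z$, then $z^*\le(2-2/m)h^*$. Moreover, $\Gamma_m=2-2/m$ if $m$ is even, and $2-2/(m-1)\le\Gamma_m\le2-2/m$ if $m$ is odd.*

The lower bounds follow from the next lemma.

▶ **Lemma 2.** *For every $k\ge1$, it holds that $\Gamma_{2k}\ge2-1/k$.*

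**Proof.** One common task takes time $k$ on each of the machines $1,\dots,k$. For each $i\le k$, there are $k$ further tasks, which take time $1$ on machine $i$ and time $k$ on machine $k+i$. All other times equal $2k$.

Let machine $i\le k$ take the common task with weight $1/k$, and its $k$ further tasks together with weight $1-1/k$. Let machine $k+i$ take each of these further tasks alone with weight $1/k$. This shows that $z_{\rm L}\le k$.

In a schedule with makespan below $2k$, some machine $i\le k$ holds the common task, while machine $k+i$ holds at most one task. Machine $i$ then has load at least $2k-1$. ◀

▶ Remark 3. By Theorem 1, for every integer $k>5\cdot10^8$, the least number of machines on which the ratio $2-1/k$ can be reached is exactly $2k$.

## 4 A set of tasks that lacks one slot

Take a solution of (1) and scale the times so that $z=1$. Tasks with a zero processing time can be discarded. Let $x_{ij}:=\sum_{Q\ni j}w_{iQ}$, and fix
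$$0<\delta<2/m\le2\cdot10^{-9},\qquad\gamma:=2-\delta,\qquad\sigma:=10^{-3}.$$
**Throughout Sections 4–6 we assume that no schedule has makespan at most $\gamma$.** Since there are finitely many schedules, a contradiction for every such $\delta$ proves Theorem 1.

The plan is to give the machines weights that sum to at least $1$. A machine with weight above $\delta/2$ will be able to complete a schedule unless it is the main user of some other machine. Charging its excess weight to that machine will bound the total weight by $m\delta/2<1$.

### 4.1 Slots and thresholds

We omit the index $i$ when considering one machine. Integrals are over $(0,1)$ unless otherwise indicated, the measure of a subset of $(0,1)$ is denoted by $|\cdot|$, and $[\cdot]$ denotes an indicator.

The *tail* of a vector $y$ is the function $t\mapsto\sum_{j:p_j>t}y_j$. Its integral is the load of $y$. To *trim* $y$ by $\theta$ is to remove mass $\theta$, or all mass if there is less, starting with the longest tasks.

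A *profile* is an integer-valued tail $\pi$. Its $l$-th *slot* has size $|\{\pi\ge l\}|$, so the slot sizes sum to $\int\pi$. Task $j$ *fits* a slot if $x_j>0$ and $p_j$ is at most the size of the slot. A vector with tail at most $\pi$ can be *poured* into these slots, longest tasks first and one unit of mass per slot. Each task then enters only slots that it fits [11].

We use the following consequence of total unimodularity; see Edmonds [4] and Budish et al. [3, Theorem 1]. A family of sets is *laminar* if any two members are nested or disjoint.

▶ **Lemma 4** ([3, 4]). *Let $y$ be a real vector, and let two laminar families of sets of its coordinates be given. There is a random integer vector with mean $y$ in which every coordinate, and every sum over a set in either family, equals the floor or the ceiling of its value in $y$.*

Let $F$ be the tail of $x$ on a machine. By (1),
$$\int F\le1,\qquad F(1/2)\le1,\qquad F(1/3)\le2.\tag{2}$$
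Define $\varphi:=F+1-\lceil F\rceil\in(0,1]$ and $e:=\int\lceil F\rceil-\gamma$. Then
$$\int\varphi\le\delta-e,\qquad\qquad\lceil F-\theta\rceil=\lceil F\rceil-[\varphi\le\theta]\quad\text{for }0\le\theta<1.\tag{3}$$

Call the machine *critical* if $e>0$. For a critical machine, let $q(y):=\min\{v:|\{\varphi\le v\}|\ge y\}$ and
$$\theta_0:=q(e),\qquad\theta_1:=q(0.36),\qquad\theta_2:=q(1-\sigma).$$
Since $|\{\varphi<q(y)\}|<y$, (3) gives $\sigma\theta_2\le\delta$ and $\int\max\{\varphi,\theta_0\}\le\delta-e+e\theta_0\le\delta$. Hence
$$0<\theta_0\le\theta_1\le\theta_2\le\delta/\sigma,\qquad\qquad\int(\varphi-\theta_0)_+\le\delta-\theta_0.\tag{4}$$
For the other machines, put $\theta_0=\theta_1=\theta_2=0$. Every machine satisfies $\theta_0\le\delta$ and $\int\lceil F-\theta_0\rceil\le\gamma$.

▶ **Lemma 5.** *It holds that $\Theta:=\sum_i\theta_{0i}\ge1$. Moreover, there exist a schedule $\mu$ of all tasks but one, using only pairs with $x_{ij}>0$, and a set $\mathcal E$ of at most $1/\sigma$ critical machines, such that the tails $M$ of $\mu$ satisfy*
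$$M\le\lceil F-\theta_0\rceil\ \text{ on every machine},\qquad\int(M-\lceil F-\theta_2\rceil)_+\le\sigma\ \text{ outside }\mathcal E.$$
*If $\sum_i\theta_{2i}<2$, then $\mathcal E=\emptyset$.*

**Proof.** Trim each machine by $\theta_0$ and give the removed mass to a dummy machine. Apply Lemma 4, with the tasks defining one family. The other family consists of the sets $\{j:p_{ij}>t\}$ on each machine and the set of all dummy variables. The result is a partial schedule with tails at most $\lceil F-\theta_0\rceil$. The number of omitted tasks is the floor or the ceiling of its mean, which is at most $\Theta$. No complete schedule can occur, so $\Theta\ge1$.

If $\sum_i\theta_{2i}<2$, the same construction with $\theta_2$ yields $\mu$. Otherwise we keep $\theta_0$. Exactly one task is then omitted with probability at least $2-\Theta>\sum_i(\delta-\theta_{0i})$.

Let $\xi:=\int(M-\lceil F-\theta_2\rceil)_+$. The integrand vanishes unless $\theta_0<\varphi\le\theta_2$, in which case its mean is $\varphi-\theta_0$. Thus $\mathbb E\xi\le\delta-\theta_0$, and some outcome that omits one task has $\sum_i\xi_i\le1$. Take $\mathcal E:=\{i:\xi_i>\sigma\}$. ◀

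For the machines in $\mathcal E$ we reset $\theta_1:=\theta_2:=\theta_0$, and we no longer call them critical.

### 4.2 Reserved and residual slots

Define the profiles $\pi_l:=\max\{M,\lceil F-\theta_l\rceil\}$ for $l=1,2$. Then $\pi_2\le\pi_1$ and $\int\pi_1\le\gamma$, so the tasks cannot all be matched to slots of $\pi_1$.

By Hall's theorem, there is an inclusion-minimal set $H$ of tasks that together fit fewer than $|H|$ of these slots. They fit exactly $|H|-1$ slots, which we call *reserved*. Any $|H|-1$ tasks of $H$ can be matched to the reserved slots.

For each machine, let $b:=\min\{p_j:j\in H,\ x_j>0\}$, where $\min\emptyset=\infty$. Its reserved slots are its $\rho$ slots of size at least $b$. We read $\rho b$ as $0$ when $\rho=0$. Put $\varepsilon:=x(H)-\rho$. Then
$$\rho+\varepsilon\le\sum_{j:p_j\ge b}x_j\le\rho+\theta_1,\qquad\qquad\sum_i\varepsilon_i=1.\tag{5}$$

The slots of $\pi_2$ after the first $\rho$ are called *residual*. Let $R$ be their total size and $f$ their largest size. Let the *capacity* $C$ be $\gamma$ minus the total size of the reserved slots, so that $R\le C$. Finally, put $K:=C-b$ and $\mathcal J':=\mathcal J\setminus H$.

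A machine with load at most $K$ from $\mathcal J'$ can also take its shortest task of $H$, and the rest of $H$ then goes to the reserved slots. Our assumption therefore implies:

> **(★)** No assignment of $\mathcal J'$ has load at most $C_i$ on every machine $i$ and load at most $K_i$ on some machine $i$.

Pour $\mu$ into the slots of $\pi_2$. Its tasks from $H$ must fill the first $\rho$ slots of every machine, and the omitted task must belong to $H$. Hence $\mu$ matches all of $\mathcal J'$ to residual slots.

Let $x'$ be the restriction of $x$ to $\mathcal J'$, trimmed by $\theta_2-\varepsilon$. By (5), its tasks are shorter than $b$, and its tail is
$$F'=(F-\rho-\theta_2)_+.$$
We pour $x'$ into the residual slots. Define
$$\theta_*:=\min\{\theta_0,\varepsilon\},\qquad d:=\theta_2-\theta_*,\qquad D:=\sum_id_i,\qquad g:=0.38\,\theta_0+0.62\,\varepsilon.$$
The vector $x'$ leaves at most $D$ units of $\mathcal J'$ uncovered. The numbers $g_i$ are the weights announced above.

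If $\mathcal E\ne\emptyset$, then $D\ge\sum_i\theta_{2i}-1\ge1-\delta/\sigma^2\ge1/2$. Together with Lemma 5 and (5), this gives
$$\sum_ig_i\ge1,\qquad\qquad|\mathcal E|\le2000D.\tag{6}$$

### 4.3 Three classes of machines

A critical machine is a *candidate* if $b<\infty$ and $\varepsilon>-\delta$. It is *spare* if $b=\infty$. All other machines, critical or not, are *ordinary*.

▶ **Lemma 6.** *A candidate has $b>0.358$, $\rho\le1$, and $K<R\le K+3\sigma$. A spare machine has $R\le1+3\sigma$, its first residual slot has size at most $\frac12+2\sigma$, and its other residual slots have size at most $\frac13+2\sigma$. Both kinds of machine satisfy $C\ge R+f+16\sigma$.*

**Proof.** For a candidate, (★) applied to $\mu$ gives $R>K$. By (3),
$$b>C-R\ge\gamma-\int\pi_1\ge0.36-\delta-\sigma>0.358.$$
If $\rho\ge2$, then $2-\delta<F\le2$ on $(1/3,b)$. Thus $\varphi>1-\delta$ there, contrary to (3).

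For both kinds of machine, $\int F'\le1-\rho b+\delta$. Also, $\lceil F'\rceil-F'\le\theta_2$ outside the set $\{\varphi>\theta_2\}$, which has measure at most $\sigma$. Hence
$$R\le\int\lceil F'\rceil+\sigma\le1-\rho b+\delta+\theta_2+2\sigma.$$
A candidate has $K\ge1-\delta-\rho b$, so both bounds on $R$ follow.

Let $l\in\{1,2\}$. By (2), we have $\varphi>\theta_2$ at every $t>1/(l+1)$ with $\lceil F(t)-\theta_2\rceil\ge l$. The $l$-th slot of $\pi_2$ therefore has size at most $1/(l+1)+2\sigma$.

If $\rho=1$, then $C-R\ge b-3\sigma>\frac13+18\sigma$. If $\rho=0$, then $C-R\ge1-4\sigma$. In both cases $C-R\ge f+16\sigma$. ◀

## 5 A half-integral assignment

From now on we consider only the tasks in $\mathcal J'$, and we disregard the reserved slots.

### 5.1 Long tasks

Let $i$ be a candidate. By (★), its load in $\mu$ exceeds $K_i\ge R_i-3\sigma$. Hence there is a $\tau_i\in[6\sigma,10\sigma]$ such that the set $S_i$ of its tasks longer than $\tau_i$ occupies all its slots larger than $\tau_i$.

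Draw an arc $j\to j'$ whenever $j$ fits the slot that $j'$ occupies in $\mu$. Let $Y_i\supseteq S_i$ be the set of tasks reachable from $S_i$.

*No task of $Y_i$ fits an empty slot, a slot of another candidate, or a slot of a spare machine.* Otherwise, shift the tasks along a path from $S_i$ to such a task. Place the last task in the empty slot or, as an additional task, on the other machine, which Lemma 6 permits. The load of $i$ becomes at most $R_i-6\sigma\le K_i$, contrary to (★).

Call $i$ *coarse* if some task $j_i\in Y_i$ lies on an ordinary machine in $\mu$ and fits a slot of $i$. Otherwise call $i$ *fine*, and put $a_i:=\sum_{j\in S_i}(1-x'_{ij})$. Then
$$\sum_{i\text{ fine}}a_i\le D.\tag{7}$$
Indeed, let $U$ be the set of tasks in $\bigcup_{i\text{ fine}}Y_i$ that lie on ordinary machines in $\mu$. The $|U|$ slots that they occupy contain all the $x'$-mass of $U$. For every fine $i$, they also contain all the $x'$-mass of $S_i$ outside machine $i$. At most $D$ units are uncovered, so $|U|+\sum_ia_i\le|U|+D$.

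Since $F'_i(\tau_i)\le|S_i|$, the tasks outside $S_i$ that are longer than $\tau_i$ have $x'$-mass at most $a_i$ on a fine machine $i$.

We now *freeze* all tasks in $\bigcup_{i\text{ coarse}}Y_i$ in their slots under $\mu$, and delete these tasks and slots from $x'$. Frozen tasks fit only frozen slots, and the two sets are equally large. The uncovered mass of the remaining tasks is thus still at most $D$. Fine and spare machines are unaffected, while all remaining slots of a coarse machine $i$ have size at most $\tau_i$.

### 5.2 Completion and rounding

Give each candidate and each spare machine an *overflow slot* of size $f$, which may hold mass $\eta\le1/2$. We claim that there is a fractional assignment $y$ that covers all unfrozen tasks, satisfies $\sum_i\eta_i\le D$, and leaves the residual slots unchanged on every such machine with $\eta<1/2$.

Consider the partial assignments that have the last property and in which $\sum_i\eta_i$ is at most the increase in covered mass. They form a non-empty compact set, so one of them covers the most mass. Suppose that it is incomplete. Since $\mu$ matches all unfrozen tasks to unfrozen residual slots, there is an augmenting path within these slots. If the path reaches a candidate or spare machine with $\eta<1/2$, end it in the overflow slot of the first such machine. A small augmentation now contradicts maximality, which proves the claim.

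Apply Lemma 4 to $2y$, with the tasks defining one family. Each unfrozen task then has exactly two *copies*. The other family is defined as follows.

- On a candidate with $\eta<1/2$, merge the unfrozen residual slots, so that each task has one variable $y_j$ for them. Put $O:=\{j:y_j>1/2\}$. Use the sets $\{j\in O:p_j>t\}$ and $\{j\notin O:p_j>t\}$ for all $t$, and one set for the overflow slot.
- On every other machine, use one set for each slot.

A candidate or spare machine is *spoiled* if $\eta=1/2$ or its overflow slot receives a copy. A fine candidate $i$ is also spoiled unless its copies longer than $\tau_i$ are precisely two copies of each task in $S_i$. By (7),
$$\mathbb E[\#\text{spoiled}]\le2\sum_i\eta_i+4\sum_{i\text{ fine}}a_i\le6D.\tag{8}$$

Unspoiled candidates are called *active*, and all other machines are called *hosts*. An unspoiled spare machine is *crowded* if its copies have total time greater than $\gamma$.

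Consider a candidate with $\eta<1/2$ that has $l$ unfrozen residual slots larger than $t$. It receives at most $2l+1$ copies longer than $t$, apart from at most one overflow copy. If it is spoiled, pair its copies in decreasing order, and regard each pair or leftover copy as a slot whose size is that of its longest copy. These slots and the frozen ones have total size at most $R+f$.

Thus every host has slots of total size at most $C$, and each slot contains at most two copies.

For an active machine, let $T$ be the total time of its copies plus twice the total size of its frozen slots. The same count, together with the absence of surplus copies longer than $\tau$, gives
$$T\le2R+\tau\le2K+16\sigma.\tag{9}$$
Let $I$ be the total time of the tasks with both copies on the machine, plus the total size of its frozen slots. A task with exactly one copy on the machine is *single*. Single tasks take time at most $10\sigma$.

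### 5.3 Links, loops, and credits

Form a graph on the host slots and the unfrozen tasks not counted in any $I_i$, with one edge for each copy in a host slot. Its degrees are at most two. In each component all tasks can be matched to slots, except in the paths with a single task at both ends. We fix such matchings for all other components.

An exceptional path is a *link* if its ends are on different active machines, and a *loop* if they are on the same one. A task with one copy on each of two active machines counts as a link. If either end of a link or loop stays on its active machine, the rest of the path can be matched to its slots.

Mark one slot on each loop. The loop then has two further uses:

- If its machine takes both ends, the marked slot can be *vacated*.
- If the marked slot is *duplicated*, the machine takes neither end.

The *value* of a loop is the smaller of the times of its two ends. Let $W_i$ be $I_i$ plus the total value of the loops of $i$.

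▶ **Lemma 7.** *Every active machine satisfies $W>K$.*

**Proof.** Let every loop leave its shorter end on its machine. An *orientation* chooses which end of each link stays on its machine. It is *feasible* if all loads are at most $C$.

On each machine, pair the link ends in decreasing order. The pairs join the links into paths and cycles, so some orientation keeps exactly one end from every pair. Its loads are at most $T/2+5\sigma<C$, and it is therefore feasible.

Consider any feasible orientation. By (★), all active loads exceed $K$. The loads of a machine in this orientation and in the opposite one sum to at most $T$. By (9), the opposite orientation has loads below $K+16\sigma$, so it is feasible too. Interchanging the two, the original loads are also below $K+16\sigma$. Reversing one link adds at most $10\sigma$ to a load, and thus preserves feasibility.

All orientations are therefore feasible. Apply (★) to one in which the given machine keeps no link end. ◀

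A set $\Lambda$ of loops of an active fine machine is *sufficient* if its total value is at least $W-K$. It is *admissible* if its marked slots have total size at most $1-4\sigma$ on every crowded machine.

The *credit* $\chi$ of a candidate is defined as follows.

- It is $1$ if the candidate is active and either is coarse or has a sufficient admissible set.
- It is $0.6$ if the candidate is active and fine, has $I\le K$, and has no such set. We then call the candidate *obstructed*.
- It is $0$ otherwise.

▶ **Lemma 8.** *In every outcome, $\sum_i\chi_i\le\#\mathrm{ordinary}+\#\mathrm{spoiled}+0.6\,\#\mathrm{crowded}$.*

**Proof.** For an obstructed machine, the set of all its loops is sufficient. Its marked slots thus have total size above $1-4\sigma$ on some crowded machine. Since $R\le1+3\sigma$ there, each crowded machine accounts for at most one obstructed machine.

Let each fine machine $i$ with credit $1$ *request* the marked slots of an inclusion-minimal sufficient admissible set $\Lambda_i$. Let each coarse machine $i$ with credit $1$ request the slot of $j_i$. On each ordinary or spoiled machine with requests, choose a *leader* whose requested slots there have the largest total size. It suffices to show that every machine with credit $1$ is a leader somewhere.

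Suppose that $i$ is not. Duplicate all slots requested by $i$. On each ordinary or spoiled host concerned, vacate the slots requested by its leader. A coarse leader $i'$ does this by taking $j_{i'}$, which is not in $Y_i$. These hosts stay within their capacities. So do the crowded hosts, by admissibility, and the other unspoiled spare hosts, since they can hold all their copies.

Let $i$ keep no link end, and let all unused loops leave their shorter end on their machine. If $i$ is fine, its load is at most $K_i$. If $i$ is coarse, use the duplicate slot to shift the tasks along a path from $S_i$ to $j_i$. By (9), its load becomes at most
$$W_i-\tau_i\le T_i/2-\tau_i\le R_i-3\sigma\le K_i.$$

It remains to check the other active machines, each of which may have to keep all its link ends.

- A machine that vacates nothing has load at most $T-W<K+16\sigma$, by Lemma 7.
- A coarse leader takes at most $f$ more, which Lemma 6 permits.
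- A fine leader has load at most $T-W+\operatorname{value}(\Lambda)$. By minimality, $\operatorname{value}(\Lambda)<W-K+10\sigma$, so its load is below $K+26\sigma<C$.

The resulting assignment contradicts (★). ◀

## 6 Bounding the weights

### 6.1 Spare machines

▶ **Lemma 9.** *A spare machine satisfies $g+0.3\,\delta\,\mathbb P(\mathrm{crowded})\le0.495\,\delta$.*

**Proof.** Here $g=0.38\theta_0$. The claim is immediate if $\theta_0\le0.51\delta$ or $\eta=1/2$, so assume that neither holds. Put
$$k:=(\lceil F\rceil-1)_+,\qquad\xi:=\int_{\{F>0\}}(\varphi-\theta_0)_+\le\delta-\theta_0.$$
By (3), $|\{F=0\}|+|\{\varphi<\theta_0\}|\le(\delta-e)+e=\delta$. Hence
$$\int k=\int F-\int_{\{F>0\}}\varphi\le1-\xi-\theta_0(1-\delta).$$

The number $L(t)$ of copies longer than $t$ in the residual slots lies between $2\lfloor F'\rfloor$ and $2\lceil F'\rceil$, and it has mean $2F'$. Thus $\int(L-2k)_+$ has mean $2\int_{\{F>0\}}(\varphi-\theta_2)_+\le2\xi$. If the machine is crowded, this integral exceeds $2\xi+2\theta_0(1-\delta)-\delta$. Markov's inequality gives
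$$\mathbb P(\text{crowded})\le\frac{2\xi}{2\xi+2\theta_0(1-\delta)-\delta}\le\frac{2(\delta-\theta_0)}{\delta(1-2\theta_0)}\le2.01\Big(1-\frac{\theta_0}{\delta}\Big).$$
The left-hand side of the claim is therefore at most $0.603\delta-0.223\theta_0<0.495\delta$. ◀

### 6.2 Candidates

Fix a candidate with $\varepsilon>0$, so that $\theta_*>0$. Define
$$\beta:=\sup\{t:F(t)\ge\theta_*\},\qquad\delta':=\delta-(1-\beta),\qquad\psi:=\min\{\max\{\varphi,\theta_*\},\theta_2\},\qquad\omega:=\int_0^\beta\psi.$$
We have $b\le\beta$ by (5). Since $\pi_1\le\lceil F-\theta_0\rceil$, a reserved slot also has size at most $\beta$. Consequently,
$$K\ge K_0:=1-\rho b-\delta'.$$

The function $\lceil F\rceil-[\varphi<\theta_*]$ vanishes above $\beta$, and $|\{\varphi<\theta_*\}|<e$. Therefore
$$\int_0^\beta\big(\lceil F\rceil-[\varphi<\theta_*]\big)>\gamma.\tag{10}$$
Put $\Delta:=\delta'-\int_0^\beta\varphi$ and $\nu:=|\{t<\beta:\varphi>1/2\}|$. By (2) and (10), $\Delta>|\{t<\beta:\varphi<\theta_*\}|$. It follows that
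$$\delta'-\omega=\Delta+\int_0^\beta(\varphi-\psi)\ge(1-\theta_*)\Delta+(\tfrac12-\theta_2)\nu\ge0.4(\Delta+\nu)>0.\tag{11}$$
In particular, $\lambda:=1-\omega/\delta'$ lies in $(0,1)$.

The definition of the thresholds gives
$$\int\psi\ge\delta\theta_*+(0.36-\delta)\theta_0+(0.64-\sigma)\theta_1+\sigma\theta_2\ge g+\sigma d.$$
For the last step, use $\theta_1\ge\max\{\theta_0,\varepsilon\}$. The difference is at least $(0.02-\sigma)(\varepsilon-\theta_0)$ if $\varepsilon\ge\theta_0$, and at least $(0.62-\sigma-\delta)(\theta_0-\varepsilon)$ otherwise. Since $\int\psi\le\omega+\theta_2(1-\beta)$, we obtain
$$g+\sigma d\le\delta\max\{1-\lambda,\tfrac12\}.\tag{12}$$

Our aim is thus an expected credit of about $1-2\lambda$. For the next two lemmas, assume also that the candidate is fine and has $\eta<1/2$, so that $O=\{j:x'_j>1/2\}$.

Let $o(t)$ count the tasks of $O$ longer than $t$, and let $N'$ be the tail of $x'$ outside $O$. Define
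$$A(t):=\sum_{j\in O:\,p_j>t}(1-x_j),\qquad r(t):=\rho\,[t<b],\qquad N:=F-o-r+A.$$
Thus $N+r$ is the tail of $x$ outside $O$. Below $b$, this tail includes the mass $\rho+\varepsilon$ of $H$, and from $b$ onwards $N=F$. Hence $N\ge N'+\theta_*$ on $(0,\beta)$.

Further, put
$$P:=\sum_{j\in O}p_j,\qquad s:=1-P-\rho b,\qquad c:=P-K_0=\delta'-s,\qquad\kappa:=\max\{c,\delta',s\}.$$
Let $L(t)$ count the tasks of $O$ longer than $t$ that have only one copy in the merged slots, and define
$$V:=\int_0^\kappa L-c.$$
By Lemma 4, each $L(t)$ takes at most two consecutive values, and its mean is at least $2A(t)$. Thus $V$ ranges within an interval of length $\kappa$. Whenever the machine is active,
$$K-I\ge K_0-I=\int L-c\ge V.\tag{13}$$

Finally, let $\hat A:=A+d$, $\alpha:=\hat A(\kappa)$, $\hat a:=\int_0^\kappa\hat A$, and $\hat n:=\int_0^\kappa N'$.

▶ **Lemma 10.** *(a) If $s\le\frac32\delta'$, then $\mathbb EV\ge(1-2\lambda-2d)\kappa$.*

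*(b) If $\alpha<1-2\lambda$, then $\mathbb EV\ge2\hat n+c-\kappa-2d\kappa$.*

**Proof.** We have $\mathbb EV\ge2\hat a-c-2d\kappa$. On $(0,\beta)$, define
$$G:=N-A-\psi,\qquad\zeta:=\lceil F\rceil-1-[\varphi<\theta_*]-o-r.$$
The function $\zeta$ is integer-valued, and
$$G\ge\zeta,\qquad G\ge N'-\hat A,\qquad\int_0^\beta\zeta\ge-c,\qquad\int_0^\beta G\le s-\omega.\tag{14}$$
The first inequality holds because $N-A=\zeta+\varphi+[\varphi<\theta_*]$, and the second because $N\ge N'+\theta_*$. The third follows from (10). The fourth follows from $\int(N-A)\le s$ and from $N-A=F\ge0$ above $\beta$.

*(a)* It suffices to prove that $2\hat a-c\ge\kappa-2\lambda\delta'$. This is clear if $\alpha\ge1$, since then $\hat a\ge\kappa\ge c$. Let $\alpha<1$. Treating $\zeta\ge0$ and $\zeta\le-1$ separately, (14) yields
$$G\ge\alpha\zeta-(\hat A-\alpha)_+.\tag{15}$$
Since $\hat A$ is non-increasing, the last term vanishes above $\kappa$.

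If $s\le0$, then $\kappa=c$. Integrating (15) gives $s-\omega\ge-\alpha c-(\hat a-\alpha\kappa)=-\hat a$. Hence $2\hat a-c\ge2\omega-2s-c=\kappa-2\lambda\delta'$.

Now let $0<s\le\frac32\delta'$. Put $Z:=(0,s)$ if $\rho=0$, and $Z:=(0,s)\cup(b,b+s)$ if $\rho=1$. We claim that
$$\int A\ge\int_{(0,1)\setminus Z}N.\tag{16}$$
For a configuration $Q$, let $n_Q$ be the tail of $Q\setminus O$. Since $Q$ has load at most $1$,
$$\sum_{j\in O\setminus Q}p_j\ge\Big(\sum_{j\in Q\setminus O}p_j-\rho b-s\Big)_+.$$
For $\rho=0$, the right-hand side is at least $\sum_{j\in Q\setminus O}(p_j-s)_+=\int_s^1n_Q$. For $\rho=1$, it is at least
$$\int_s^b(n_Q-1)+\int_{b+s}^1n_Q.$$
Indeed, if $n_Q(s)\le1$, the first integral is non-positive and the second involves at most one task. If $n_Q(s)\ge2$, the expression is at most $\sum_{j\in Q\setminus O}p_j-2s-(b-s)$. Averaging with the weights $w_Q$ proves (16).

Add $1-\alpha$ times (16) to $\alpha$ times the inequality $\int(N-A)\le s$. Since $A$ vanishes above $b$, this gives
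$$\int_{(0,1)\setminus Z}(N-A)+\alpha\int_Z(N-A)\le\alpha s+(1-\alpha)\int_0^sA\le\int_0^s\hat A+\alpha(1-\alpha)s.$$
To bound the left-hand side from below, discard the non-negative part above $\beta$. Use (15) outside $Z$, and $N-A\ge\zeta$ on $Z$. As $c\le\kappa-s$, the left-hand side is at least
$$\omega-2\theta_2s-\alpha c-\int_s^\kappa(\hat A-\alpha)\ge\omega-2\theta_2s-\int_s^\kappa\hat A.$$
Thus $\hat a\ge\omega-s/4-2\theta_2s\ge\omega-s/3$. It follows that $2\hat a-c\ge\delta'+s/3-2\lambda\delta'\ge\kappa-2\lambda\delta'$.

*(b)* By (14), $G\ge\alpha\zeta+(1-\alpha)(N'-\hat A)$ below $\kappa$. By (15), $G\ge\alpha\zeta$ above $\kappa$. Since $N'$ vanishes above $\beta$, integration gives
$$s-\omega\ge-\alpha c+(1-\alpha)(\hat n-\hat a).$$
Hence $\hat a\ge\hat n+c-\lambda\delta'/(1-\alpha)\ge\hat n+c-\kappa/2$, which proves (b). ◀

▶ **Lemma 11.** *In an outcome in which the machine is obstructed, $V<2.5\lambda\delta'$. If also $0.6\kappa<V<\kappa$ in that outcome, then $2\hat n>2\kappa-c$.*

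**Proof.** Consider each crowded host on which the marked slots of the machine have total size above $1-4\sigma$. Split the corresponding loops into three groups, each with total slot size at least $7\sigma$. To do so, fill two groups in decreasing order of size until each reaches $7\sigma$. By Lemma 6, they use less than $0.84$ in total, so enough remains for the third group.

On each such host, discard the group of least value, and let $v$ be the total discarded value. The remaining loops of the machine form an admissible set, which is therefore not sufficient. By (13),
$$v>K-I\ge K_0-I\ge V.\tag{17}$$

Let $\ell(t)$ count the loops of value above $t$. The integral $\int(\ell-1)_+$ is the total value of all loops except a most valuable one. That loop belongs to at most one group, so $\int(\ell-1)_+\ge2v$.

For $t<\beta$, put $k:=\lceil F\rceil-1-r\ge0$, so that $F'\le k+\varphi$. Let $\iota(t)$ count the tasks longer than $t$ with both copies on the machine. At most $2k+3$ copies are longer than $t$, whence $\iota\le k+1-\ell$. If $\varphi\le1/2$, at most $2k+1$ of these copies belong to $O$, whence $\iota\le k$. In all cases,
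$$\iota\le k+[\varphi>1/2]-(\ell-1)_+.$$
Since $\int_0^\beta k\le K_0+\Delta$, integration gives $I\le K_0+\Delta+\nu-2v$. Together with (17) and (11), this yields
$$V<v<\Delta+\nu\le2.5\lambda\delta'.$$

For the second claim, cap the time of every single task at $\kappa$. Each loop has two ends, and each discarded group is the least valuable of three. The capped times therefore sum to at least $6\min\{v,\kappa\}\ge6V$.

The tasks of $O$ contribute exactly $V+c$ to this sum. The other tasks contribute at most $\int_0^\kappa\lceil2N'\rceil\le2\hat n+\kappa$. Hence $2\hat n\ge5V-c-\kappa>2\kappa-c$. ◀

▶ **Lemma 12.** *Every candidate with $\varepsilon>0$ satisfies*
$$g+\sigma d\le\frac\delta2\big(1+\mathbb E\chi+\mathbb P(\mathrm{spoiled})+2d\big).$$

**Proof.** If the machine is coarse or has $\eta=1/2$, then $\mathbb E\chi+\mathbb P(\text{spoiled})=1$. In these cases, and also if $\lambda\ge1/2$, the claim follows from (12). Assume that none of them holds.

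Define $\tilde\chi:=0$ if $V<0$. If $V\ge0$, define $\tilde\chi:=0.6$ when the machine is obstructed and $\tilde\chi:=1$ otherwise. By (13), $\chi\ge\tilde\chi-[\text{spoiled}]$. By (12), it remains to show that
$$\mathbb E\tilde\chi\ge1-2\lambda-2d.\tag{18}$$

*Case 1: $V\ge0$ in every outcome.* Then $\tilde\chi\ge0.6$, so we may assume that $\lambda<0.2$ and that some outcome is obstructed. In that outcome, Lemma 11 gives $s-\delta'\le V<\delta'/2$, so Lemma 10(a) applies.

Obstructed outcomes have $V<2.5\lambda\kappa$, and hence all outcomes have $V<2.5\lambda\kappa+\kappa$. Comparison with the mean gives $\mathbb P(\text{obstructed})\le4.5\lambda+2d$. Thus $\mathbb E\tilde\chi\ge1-1.8\lambda-0.8d$, which implies (18).

*Case 2: $V<0$ in some outcome.* Then $c>0$, so Lemma 10(a) applies, and $V<\kappa$ in every outcome. If every obstructed outcome has $V\le0.6\kappa$, then $\tilde\chi\ge V/\kappa$, and (18) follows.

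Otherwise, Lemma 11 gives $\lambda>0.24$ and $2\hat n>2\kappa-c$. There are two possibilities.

- If $\alpha<1-2\lambda$, then Lemma 10(b) gives $\mathbb EV\ge(1-2d)\kappa$. Hence $\mathbb P(V\ge0)\ge1-2d$.
- If $\alpha\ge1-2\lambda$, note that $L(\kappa)\ge1$ implies $V\ge\kappa-c\ge0$. Hence $\mathbb P(V\ge0)\ge\min\{1,2A(\kappa)\}\ge\min\{1,2(1-2\lambda)\}-2d$.

Since $\mathbb E\tilde\chi\ge0.6\,\mathbb P(V\ge0)$ and $1-2\lambda<0.6$, both possibilities imply (18). ◀

### 6.3 The upper bound

**Proof of Theorem 1.** We bound $g+\sigma d/200$ for each class of machines.

*Ordinary machines.* A non-critical machine has $\varepsilon\le\theta_0$ and $g=\theta_0-0.62d$, where $\theta_0=0$ outside $\mathcal E$. A critical ordinary machine has $\varepsilon\le-\delta$, so that $g\le-0.24|\varepsilon|$ and $d\le1001|\varepsilon|$. In both cases,
$$g+\sigma d/200\le\delta\,[i\in\mathcal E].$$

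*Spare machines.* Here $\sigma d\le\delta$, so Lemma 9 gives
$$g+\sigma d/200\le\tfrac\delta2\big(1-0.6\,\mathbb P(\text{crowded})\big).$$

*Candidates.* If $\varepsilon\le0$, then $g\le0.38\delta$ and $d\le1001\delta$. If $\varepsilon>0$, then Lemma 12 applies. In both cases,
$$g+\sigma d/200\le\tfrac\delta2\big(1+\mathbb E\chi+\mathbb P(\text{spoiled})+2d\big).$$

Sum these inequalities over all machines, and apply Lemma 8, (8), and (6). The terms for crowded machines cancel, and we obtain
$$1+\frac{\sigma D}{200}\le\delta|\mathcal E|+\frac\delta2(m+14D)\le\frac{m\delta}2+2007\,\delta D.$$
Since $2007\delta<5\cdot10^{-6}=\sigma/200$, this gives $1\le m\delta/2$, contrary to the choice of $\delta$.

Hence $z^*\le(2-2/m)z$ whenever (1) is feasible for $z$. This applies to $z=z_{\rm L}$, and also to $z=h^*$ when $h^*\le\underline z$. The lower bounds follow from Lemma 2 and the monotonicity of $\Gamma_m$. ◀

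## 7 Conclusion

For $m\ge10^9$ unrelated machines, the optimal makespan is at most $2-2/m$ times the final Lagrangian bound, and this factor is exact when $m$ is also even. Together with [1], this shows that $\Gamma_m=2-2/m$ holds for $m=2$ and for every even $m\ge10^9$.

Three questions remain open. First, we do not know whether the formula holds for the even values of $m$ in between. Second, for odd $m\ge10^9$, our bounds leave an interval of length $2/(m(m-1))$. Third, the proof establishes the existence of a schedule, and we have not derived from it a polynomial-time rounding procedure.

## References

1. E. Åblad, A.-B. Strömberg, and D. Spensieri. Exact makespan minimization of unrelated parallel machines. *Open J. Math. Optim.*, 2, article no. 2, 2021.
2. N. Bansal and M. Sviridenko. The Santa Claus problem. In *Proc. STOC*, pages 31–40, 2006.
3. E. Budish, Y.-K. Che, F. Kojima, and P. Milgrom. Designing random allocation mechanisms: Theory and applications. *Am. Econ. Rev.*, 103(2):585–623, 2013.
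4. J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87. Gordon and Breach, 1970.
5. K. Jansen, K. Land, and M. Maack. Estimating the makespan of the two-valued restricted assignment problem. In *Proc. SWAT*, article no. 24, 2016.
6. K. Jansen and L. Rohwedder. On the configuration-LP of the restricted assignment problem. In *Proc. SODA*, 2017. arXiv:1611.01934.
7. J. K. Lenstra, D. B. Shmoys, and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Math. Program.*, 46:259–271, 1990.
8. S. Martello, F. Soumis, and P. Toth. Exact and approximation algorithms for makespan minimization on unrelated parallel machines. *Discrete Appl. Math.*, 75(2):169–188, 1997.
9. A. Y. Shavit. A minimum witness for the 3/2 configuration-linear-program gap in two-weight graph balancing, unique at its size. arXiv:2608.13318, 2026.
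10. E. V. Shchepin and N. Vakhania. An optimal rounding gives a better approximation for scheduling unrelated machines. *Oper. Res. Lett.*, 33(2):127–133, 2005.
11. D. B. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Math. Program.*, 62:461–474, 1993.
12. O. Svensson. Santa Claus schedules jobs on unrelated machines. *SIAM J. Comput.*, 41(5):1318–1341, 2012.
13. J. Verschae and A. Wiese. On the configuration-LP for scheduling on unrelated machines. *J. Sched.*, 17(4):371–383, 2014.
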